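# A Simpler Proof of the Concentration Inequalities for Networked Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training examples that are built from common objects are dependent. Wang, Guo and Ramon showed that if such examples are weighted by a fractional matching, their mean obeys inequalities of Bennett, Bernstein and Hoeffding type, with the total weight acting as the sample size. We give a self-contained proof of this theorem in about a page, in full generality and with the same constants. The weighted sum, suitably shifted, is exactly an average of random variables whose exponential moments equal one. The dependence therefore costs a single use of the convexity of the exponential, and no Hölder-type or entropy inequality is needed. One estimate for a single random variable then gives all three bounds.

## 1 Introduction

In ranking, recommendation and many other tasks on networks, a training example is assembled from several objects, and one object takes part in many examples. The examples are then dependent even when the objects are independent, so the classical concentration inequalities do not apply.

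Wang, Guo and Ramon (2017) resolved this by weighting the examples so that the total weight at each object is at most one. Their main result (their Theorem 6, Theorem 5 below) says that three classical tail bounds then hold with the number of examples replaced by the sum of the weights. Their proof establishes a Hölder-type inequality by induction on the objects and then treats the three bounds separately.

This paper gives a simpler proof. Its contributions are the following.

- We let each object choose one of its examples at random, with the weights as probabilities. This writes the weighted sum as an average, to which Jensen's inequality is applied once.
- We obtain the three tail bounds from one formula by substituting three values of a parameter, with no optimization.
- As an application, we derive the sample error bound of Wang et al. (2017) in a few lines and with a better constant.

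### 1.1 Related work

The key lemma of Wang et al. (2017) is a form of the generalized Hölder inequality of Finner (1992), as noted by Pelekis, Ramon and Wang (2015). The shortest earlier route to Theorem 5 that we know of proves Finner's inequality by applying Hölder's inequality at one vertex after another, and continues with the textbook calculations. Tseng (2026, Section 3.2) gives a brief recent account of that induction.

For equal weights and Boolean variables, Gavinsky et al. (2015) proved a Chernoff bound using Shearer's entropy lemma. Duppala et al. (2025) simplified their proof by passing through the equal-weight case of Finner's inequality.

Writing a dependent sum as an average of simpler sums and then using convexity is an idea of Hoeffding (1963, Section 5), developed by Janson (2004). They average sums of independent examples, whereas we average sums of pieces of examples. Our splitting into pieces is the pointwise form of the chain rule in the proof of Shearer's lemma given by Radhakrishnan (2003).

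The argument closest to ours is that of Abo Khamis, Ngo and Suciu (2025, Lemma 4.4) in database theory. They split measures into conditionals, reassemble them and take a geometric mean. They treat general Shannon-flow inequalities, with finite domains and rational weights, and obtain the reassembly from a separate theorem on proof sequences. Here the reassembly is an explicit one-sentence rule, valid for real weights and arbitrary spaces.

The ingredients of Lemma 4 are classical (Bennett, 1962; Hoeffding, 1963; Boucheron et al., 2013, Chapter 2). We only arrange them so that one computation serves all three bounds.

## 2 Model

We use the model of Wang et al. (2017).

### 2.1 Networked examples

Let $G$ be a hypergraph with vertices $1,\dots,m$ and nonempty hyperedges $e_1,\dots,e_n$. Vertex $v$ is an object and carries a random feature $\Phi_v$, with values in an arbitrary measurable space. Hyperedge $e_i$ is an example, whose input $x_i$ consists of the features $(\Phi_v)_{v\in e_i}$.

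### 2.2 Independence assumption

The features $\Phi_1,\dots,\Phi_m$ are mutually independent. Their distributions may differ.

**Definition 1 (Networked random variables).** Real random variables $\xi_1,\dots,\xi_n$ are *$G$-networked* if each $\xi_i$ is a measurable function of $(\Phi_v)_{v\in e_i}$.

We write $\mathbb E_v=\mathbb E[\,\cdot\mid\Phi_1,\dots,\Phi_v]$ and $\mathbb E_0=\mathbb E$. By independence, $\mathbb E_v$ integrates out $\Phi_{v+1},\dots,\Phi_m$ and holds the other features fixed. Relations between random variables are meant almost surely.

## 3 Intuition and an example

Suppose that some random set of disjoint hyperedges contains each $e_i$ with probability $w_i$. Then $\sum_i w_i\xi_i$ is an average of sums of independent variables, and the method of Hoeffding and Janson applies. Such a random set need not exist. The following example shows the obstacle and the remedy.

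**Example 1 (Triangle).** Take three features $a,b,c$ and three bounded variables $\xi_1(a,b)$, $\xi_2(b,c)$, $\xi_3(a,c)$, each with weight $1/2$. The weights add up to $3/2$, but any two hyperedges meet, so no random set as above exists.

Shift the variables so that $p=e^{\xi_1}$, $q=e^{\xi_2}$ and $r=e^{\xi_3}$ have mean one. These are probability densities with respect to the law of the features. Factor each into a marginal and a conditional density, and regroup:

$$
p(a,b)\,q(b,c)\,r(a,c)=\big[\,p(a)\;p(b\mid a)\;q(c\mid b)\,\big]\cdot\big[\,r(a)\;q(b)\;r(c\mid a)\,\big].
$$

Each bracket has one factor for each vertex. Integrating over $c$, then $b$, then $a$ shows that it has mean one. Thus $(\xi_1+\xi_2+\xi_3)/2$ is the average of two variables whose exponential moments equal one. ◆

In general we cut every example into one piece per vertex. The vertices can then choose their pieces without having to agree with each other.

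## 4 Concentration inequalities

### 4.1 Fractional matching schemes

This subsection contains the complete proof of the main result.

**Definition 2 (Fractional matching).** A vector $w\in[0,\infty)^n$ is a *fractional matching* of $G$ if $\sum_{i:\,v\in e_i}w_i\le1$ for every vertex $v$. We write $|w|=\sum_i w_i$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be bounded $G$-networked random variables, let $w$ be a fractional matching of $G$, and put*

$$
S=\sum_{i=1}^n w_i\big(\xi_i-\log\mathbb E\,e^{\xi_i}\big).
$$

*Then $\mathbb E\,e^S\le1$.*

**Proof.** For each vertex $v$, define the pieces

$$
D_{i,v}=\log\frac{\mathbb E_v\,e^{\xi_i}}{\mathbb E_{v-1}\,e^{\xi_i}}\quad(1\le i\le n),\qquad D_{0,v}=0 .
$$

If $v\notin e_i$, the numerator does not involve $\Phi_v$, so it equals the denominator and $D_{i,v}=0$. Telescoping therefore gives $\sum_{v\in e_i}D_{i,v}=\xi_i-\log\mathbb E\,e^{\xi_i}$.

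For $j\in\{0,\dots,n\}^m$, let $T_j=\sum_v D_{j_v,v}$, a sum with one piece per vertex. Each $D_{i,v}$ depends only on $\Phi_1,\dots,\Phi_v$ and satisfies $\mathbb E_{v-1}e^{D_{i,v}}=1$. Integrating out $\Phi_m,\dots,\Phi_1$ in this order gives $\mathbb E\,e^{T_j}=1$.

Now let each vertex $v$, independently of everything else, choose $J_v=i$ with probability $w_i$ for each $e_i\ni v$, and $J_v=0$ with the remaining probability. This is possible because $w$ is a fractional matching. Averaging over these choices only,

$$
\mathbb E_J\,T_J=\sum_v\sum_{i:\,v\in e_i}w_iD_{i,v}=\sum_i w_i\sum_{v\in e_i}D_{i,v}=S .
$$

By convexity of the exponential, $\mathbb E\,e^S\le\mathbb E_J\,\mathbb E\,e^{T_J}=1$. ∎

**Lemma 4.** *Let $\sigma,\epsilon>0$, and let $\xi$ satisfy $\mathbb E\,\xi=0$, $|\xi|\le1$ and $\mathbb E\,\xi^2\le\sigma^2$. Then $\log\mathbb E\,e^{\lambda\xi}\le\lambda\epsilon/2$ when $\lambda$ is any of*

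$$
\lambda_1=\log\Big(1+\frac{\epsilon}{\sigma^2}\Big),\qquad
\lambda_2=\frac{\epsilon}{\sigma^2+\epsilon/3},\qquad
\lambda_3=\epsilon .
$$

**Proof.** The function $\psi(\lambda)=\log\mathbb E\,e^{\lambda\xi}$ has $\psi(0)=\psi'(0)=0$. Since $|\xi|\le1$ and $\mathbb E\,e^{\lambda\xi}\ge\mathbb E(1+\lambda\xi)=1$, we have for $\lambda\ge0$

$$
\psi''(\lambda)=\frac{\mathbb E\,\xi^2e^{\lambda\xi}}{\mathbb E\,e^{\lambda\xi}}-\psi'(\lambda)^2\le\min\{1,\ \sigma^2e^\lambda\}.
$$

Integrate twice. The first bound gives $\psi(\lambda)\le\lambda^2/2$, which settles $\lambda_3$. The second gives, for $\lambda>0$,

$$
\frac{2\psi(\lambda)}{\lambda}\le\frac{2\sigma^2(e^\lambda-1-\lambda)}{\lambda}
=\sigma^2\Big(\lambda+\frac{\lambda^2}{3}+\frac{\lambda^3}{3\cdot4}+\frac{\lambda^4}{3\cdot4\cdot5}+\cdots\Big).
$$

Lowering every factor in the denominators by one bounds this by $\sigma^2(e^\lambda-1)$, which equals $\epsilon$ at $\lambda_1$. Replacing every factor by $3$ instead bounds it by $\sigma^2\lambda/(1-\lambda/3)$ for $\lambda<3$, which equals $\epsilon$ at $\lambda_2<3$. ∎

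**Theorem 5 (Wang, Guo and Ramon).** *Let $\xi_1,\dots,\xi_n$ be $G$-networked random variables with $\mathbb E\,\xi_i=\mu$, $\operatorname{Var}\xi_i\le\sigma^2$ and $|\xi_i-\mu|\le M$. Let $w$ be a fractional matching of $G$ with $|w|>0$, and put $\hat\mu=\frac1{|w|}\sum_i w_i\xi_i$. Then for every $\epsilon>0$,*

$$
\Pr(\hat\mu-\mu\ge\epsilon)\le\exp\Big(-\frac{|w|\epsilon}{2M}\log\Big(1+\frac{M\epsilon}{\sigma^2}\Big)\Big),\tag{1}
$$

$$
\Pr(\hat\mu-\mu\ge\epsilon)\le\exp\Big(-\frac{|w|\epsilon^2}{2(\sigma^2+M\epsilon/3)}\Big),\tag{2}
$$

$$
\Pr(\hat\mu-\mu\ge\epsilon)\le\exp\Big(-\frac{|w|\epsilon^2}{2M^2}\Big).\tag{3}
$$

*Inequality (3) requires no assumption on the variances.*

**Proof.** If $M=0$ or $\sigma=0$, the probability is zero. Otherwise, passing to $(\xi_i-\mu)/M$, $\sigma/M$ and $\epsilon/M$, we may assume $\mu=0$ and $M=1$. The three right-hand sides are then $e^{-|w|\lambda\epsilon/2}$ for $\lambda=\lambda_1,\lambda_2,\lambda_3$.

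Fix one of these values. On the event $\hat\mu\ge\epsilon$, Lemma 4 gives

$$
S:=\sum_i w_i\big(\lambda\xi_i-\log\mathbb E\,e^{\lambda\xi_i}\big)\ge|w|\lambda\epsilon-\frac{|w|\lambda\epsilon}{2}=\frac{|w|\lambda\epsilon}{2}.
$$

Lemma 3, applied to the variables $\lambda\xi_i$, gives $\mathbb E\,e^S\le1$. By Markov's inequality, the event has probability at most $e^{-|w|\lambda\epsilon/2}$. The last assertion holds because $\sigma=M$ is always admissible. ∎

**Remark.** The sharper Bennett bound in Lemma 5 of Wang et al. (2017) also follows. With $M=1$ and $\lambda=\lambda_1$, keep the estimate $\psi(\lambda)\le\sigma^2(e^\lambda-1-\lambda)$ from the proof of Lemma 4. The bound becomes $\exp(-|w|\sigma^2h(\epsilon/\sigma^2))$, where $h(a)=(1+a)\log(1+a)-a$.

### 4.2 Comparison with earlier proofs

The original proof uses four lemmas, one of which proves the concavity of weighted geometric means through their Hessian. The route through Finner's proof replaces that lemma by Hölder's inequality. It compares with Section 4.1 as follows.

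| Step | Finner's proof and the usual calculations | Section 4.1 |
|---|---|---|
| Dependence | Hölder's inequality for many functions, applied at every vertex | An identity, then convexity of $\exp$ once |
| One variable | Separate lemmas of Bennett and Hoeffding | One bound on $\psi''$ |
| Tail bounds | Optimize $\lambda$, then prove $h(a)\ge\frac a2\log(1+a)$ and $h(a)\ge\frac{3a^2}{6+2a}$ | Bound one series termwise and substitute |

The inequality in Lemma 3 is Finner's, and a reader who takes Hölder's inequality for granted will find his induction about as short as our proof of that lemma. The simplification there is that Hölder's inequality drops out of the argument and only an identity is iterated over the vertices. The remaining savings come from Lemma 4.

## 5 Application: Learning theory for networked examples

Let each example carry a real label $y_i$. Given the features, the labels are independent, and the conditional law of $y_i$ depends only on $x_i$. Assume that each $z_i=(x_i,y_i)$ has the same law $\rho$ on $\mathbb X\times\mathbb R$, where $\mathbb X$ is a compact metric space.

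Let $\mathcal H$ be a compact convex subset of $\mathcal C(\mathbb X)$, and let $M>0$ be such that $\sup_{f\in\mathcal H}|f(x)-y|\le M$ holds $\rho$-almost surely. Let $N(\mathcal H,\tau)$ be the least number of sup-norm balls of radius $\tau$, centered in $\mathcal H$, that cover $\mathcal H$. Write $f_{\mathcal H}$ for a minimizer over $\mathcal H$ of the risk $\mathcal E(f)=\mathbb E_\rho(f(x)-y)^2$. Write $\hat f$ for a measurable choice of minimizer over $\mathcal H$ of $\sum_i w_i(f(x_i)-y_i)^2$.

**Corollary 6.** *For every fractional matching $w$ with $|w|>0$ and every $\epsilon>0$,*

$$
\Pr\big(\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\ge\epsilon\big)\le N\Big(\mathcal H,\frac{\epsilon}{12M}\Big)\exp\Big(-\frac{|w|\epsilon}{17M^2}\Big).
$$

The proof is in Appendix A. The sample error never exceeds $M^2$, and $\epsilon/(17M^2)\ge\epsilon^2/(300M^4)$ for $\epsilon\le M^2$. Hence the corollary contains Theorems 12 and 13 of Wang et al. (2017). For the first, set every weight to the reciprocal of the maximum degree. For the second, take a fractional matching of maximum total weight.

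## 6 Concluding remarks

Wang et al. (2017) point out that fractional colorings of the examples cannot yield their inequalities. The proof above shows that the averaging argument behind those colorings does yield them, provided it is applied to the pieces $D_{i,v}$.

This also explains why, for equal weights, the maximum degree replaces the fractional chromatic number. Two pieces conflict only when they sit at the same vertex, so the number of colors they need is exactly the maximum degree.

## Appendix A. Proof Omitted from Section 5

The variance bound and the covering argument below are standard for independent samples (Lee et al., 1998; Cucker and Zhou, 2007).

**Proof of Corollary 6.** Using conditional quantiles, realize $y_i$ as a function of $x_i$ and a uniform variable $U_i$, where the $U_i$ are independent of each other and of the features. Make $U_i$ the feature of a new vertex that lies only in $e_i$. Since $w_i\le1$, the vector $w$ remains a fractional matching. Theorem 5 therefore applies to functions of the $z_i$.

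For $f\in\mathcal H$, put

$$
g_f(x,y)=(f(x)-y)^2-(f_{\mathcal H}(x)-y)^2,\qquad
r_f=\mathbb E_\rho\,g_f,\qquad
\hat r_f=\frac1{|w|}\sum_i w_i\,g_f(z_i).
$$

Almost surely, for all $f,f'\in\mathcal H$, we have $|g_f-r_f|\le2M^2$ and

$$
|g_f(x,y)-g_{f'}(x,y)|\le2M\,|f(x)-f'(x)|.\tag{4}
$$

Since $\mathcal H$ is convex, $t\mapsto\mathcal E(f_{\mathcal H}+t(f-f_{\mathcal H}))$ is minimized over $[0,1]$ at $t=0$. Its derivative there is $r_f-\mathbb E_\rho(f-f_{\mathcal H})^2$, which is therefore nonnegative. With (4) for $f'=f_{\mathcal H}$, this gives $\mathbb E_\rho\,g_f^2\le4M^2r_f$.

For a fixed $f$ with $r_f\ge5\epsilon/6$, apply (2) to the variables $-g_f(z_i)$ with deviation $4r_f/5$:

$$
\Pr\Big(\hat r_f\le\frac{r_f}{5}\Big)
\le\exp\Big(-\frac{|w|\,(4r_f/5)^2}{2\,(4+8/15)\,M^2r_f}\Big)
=\exp\Big(-\frac{6|w|r_f}{85M^2}\Big)
\le\exp\Big(-\frac{|w|\epsilon}{17M^2}\Big).\tag{5}
$$

Fix a minimal cover of $\mathcal H$ by balls of radius $\epsilon/(12M)$. Suppose that $r_{\hat f}\ge\epsilon$, and let $f$ be the center of a ball containing $\hat f$. Since $\hat r_{\hat f}\le0$, inequality (4) gives $r_f\ge5\epsilon/6$ and $\hat r_f\le\epsilon/6\le r_f/5$. Summing (5) over the centers with $r_f\ge5\epsilon/6$ proves the corollary. ∎
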